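# Tangent Cone Bounds for Least Squares Are Sharp at Every Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of convex constrained least squares is bounded by a trade-off between the distance from the signal to a feasible point and the size of the tangent cone at that point. We prove the converse. If the constraint set is generated by $N$ points and rays, the best trade-off determines the risk in the Gaussian sequence model up to one factor $\log N$, at every signal and noise level. We prove a corresponding converse for regression with Gaussian design, including the noiseless case. We also show that least squares is locally minimax at every signal up to a factor $\sqrt{\log N}$. Both factors are optimal. The results cover monotone and convex regression, and nonnegative least squares and the constrained LASSO with arbitrary design. The converse extends to the penalized LASSO and to Lipschitz regression.

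## 1 INTRODUCTION

A signal $\beta^*$ in a closed convex set $K\subset\mathbb R^p$ is commonly studied in two models. In the Gaussian sequence model one observes $\beta^*+tg$, where $g\sim\mathcal N(0,I)$, and least squares is the projection

$$\tilde\beta=\Pi_K(\beta^*+tg).\tag{1.1}$$

In regression with Gaussian design one observes $Y=X\beta^*+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has independent standard normal entries, and computes

$$\hat\beta\in\operatorname*{argmin}_{\beta\in K}\|Y-X\beta\|.\tag{1.2}$$

Let $\delta_v$ be the statistical dimension of the tangent cone of $K$ at $v$, and let $\sigma$ be the noise level. Neykov [2019] showed that for any $v\in K$ with $\delta_v\lesssim n$, with high probability

$$\|\hat\beta-\beta^*\|^2\lesssim\|v-\beta^*\|^2+\frac{\sigma^2\delta_v}{n}.\tag{1.3}$$

The analogue for (1.1) is due to Bellec [2018a].

Such bounds explain fast rates at structured signals. Neykov's treatment of Lipschitz regression suggests that they explain more. By choosing $v$ to be a zigzag, he obtained from (1.3) the rate for arbitrary Lipschitz signals as well, up to a logarithm. He also asked what happens without noise when $\beta^*$ has no small tangent cone.

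This leads to a general question: can least squares be accurate at a signal that is far from every point with a small tangent cone? For a large class of constraints we show that it cannot.

### 1.1 Convex Sets of Interest

We say that $K$ *has $N$ generators* if, for some $a_1,\dots,a_N\in\mathbb R^p$ and nonempty $I\subset[N]$,

$$K=\Big\{\sum_{i=1}^N x_ia_i:\ x\ge0,\ \sum_{i\in I}x_i=1\Big\}.$$

A point is *$k$-sparse* if it has such a representation with at most $k$ nonzero coefficients. Nothing is assumed about the lengths or correlations of the generators.

The cones of monotone and of convex sequences have at most $p+3$ generators. The simplex, the $\ell_1$ ball, and the entirely monotone functions on a grid of $p$ points [Fang et al., 2021] have $O(p)$. Linear maps do not increase the number of generators, so arbitrary fixed designs are covered. The Lipschitz set needs exponentially many generators, and we treat it separately.

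### 1.2 Innovation and Related Work

Sharpness of tangent cone bounds was known in special situations. Oymak and Hassibi [2016] proved it as $t\to0$ with the signal fixed. Chatterjee et al. [2015] and Guntuboyina and Sen [2015] proved local minimax bounds around particular monotone and convex signals. For the LASSO, van de Geer [2018] and Bellec [2018b] matched compatibility bounds at signals with large nonzero coefficients.

Chatterjee [2014] characterized the error of (1.1) through the maximizer of a localized Gaussian width, and Han [2023] related the errors of (1.1) and (1.2) asymptotically. These results hold for general convex sets, but do not show that a small error requires a structured point nearby. Shang [2026] derives explicit signal-wise rates for specific sets such as $\ell_q$ ellipsoids. To our knowledge, ours is the first converse to (1.3) that holds at all signals and noise levels over a general class of sets.

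Least squares can be polynomially suboptimal [Chatterjee, 2014, Prasadan and Neykov, 2024], and the cause is always its bias [Kur et al., 2023]. Over linear images of the $\ell_1$ ball, Zhang [2013] showed that a projected version of least squares is minimax up to a logarithmic factor; that estimator's worst-case risk is studied further in [arXiv:2612.45530]. We bound the bias of ordinary least squares by its variance, and we prove local optimality at each signal with the sharp factor $\sqrt{\log N}$.

The proofs use three earlier ideas. The identity between degrees of freedom and the expected dimension of the selected face goes back to Meyer and Woodroofe [2000]. Lemma A.3 is a deterministic variant of the rounding of Bansal [2019]. Lemma A.7 uses the superharmonicity of Riesz kernels along subspaces [see Harvey and Lawson, 2013].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$ for the Gaussian width. The positive absolute constants $c,C$ may change between occurrences. Set

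$$\psi(x)=x\log(e+N/x),\qquad\psi(0)=0.$$

This function is increasing and concave, and $x\le\psi(x)\le2x\log(eN)$ for $x\ge1$. At most $e^{2\psi(k)}$ subsets of $[N]$ have size at most $k$. By Carathéodory's theorem, a point in a $j$-dimensional face of $K$ is $(j+1)$-sparse. We assume that $K$ has more than one point.

### 1.4 Organization

Section 2 states the general results, and Section 3 treats the three shape constraints. Section 4 shows that the logarithmic factors are optimal. Section 5 is a discussion, and the remaining proofs are in the appendix.

## 2 MODEL BACKGROUND AND GENERAL RESULTS

**Definition 2.1** (Statistical Dimension of a Tangent Cone). For $v\in K$, let $\mathcal T_{K,v}$ be the closed cone generated by $K-v$, and let $\delta_v=\mathbb E\|\Pi_{\mathcal T_{K,v}}g\|^2$.

**Definition 2.2** (Tangent Cone Oracle). For $t\ge0$ and $m\in(0,\infty]$, let

$$\Omega_t(m)=\inf\big\{\|v-\beta^*\|^2+t^2\delta_v:\ v\in K,\ \delta_v\le m\big\},\qquad\Omega_t=\Omega_t(\infty),$$

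with $\inf\emptyset=\infty$. On a polyhedron $\delta_v$ is lower semicontinuous, so a finite infimum is attained.

In regression we allow any noise independent of $X$, by conditioning on it. Thus $\varepsilon$ is a fixed vector and $\sigma^2=\|\varepsilon\|^2/n$. The bound (1.3) applies to every solution of (1.2), so the quantity it controls is

$$\mathcal E=\sup\{\|\hat\beta-\beta^*\|^2:\ \hat\beta\text{ solves (1.2)}\}.$$

**Theorem 2.3** (Two-Sided Tangent Cone Bound). Let $K$ have $N$ generators, let $\beta^*\in K$, $n\ge1$ and $\sigma\ge0$, and put $t=\sigma/\sqrt n$. With probability at least $.9$,

$$\frac{c}{\log(eN)}\,\Omega_t\big(C\psi(n)\big)\ \le\ \mathcal E+t^2\ \le\ C\,\Omega_t(cn).$$

If $\sigma=0$, the factor $c/\log(eN)$ can be replaced by $1$.

The right inequality is (1.3), and the left one is new. If $\Omega_t\le c\sigma^2$, neither restriction on $\delta_v$ is active, and the theorem reads

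$$c\,\Omega_t/\log(eN)\le\mathcal E+t^2\le C\,\Omega_t.$$

For $\sigma=0$, write $\Sigma_m=\{v\in K:\delta_v\le m\}$. The theorem gives

$$\operatorname{dist}\big(\beta^*,\Sigma_{Cn\log(e+N/n)}\big)\le\sqrt{\mathcal E}\le C\operatorname{dist}(\beta^*,\Sigma_{cn}).$$

The set $\Sigma_m$ consists of the signals that are exactly recoverable from about $m$ measurements [Amelunxen et al., 2014]. This gives a quantitative answer to Neykov's question. Up to a logarithm in the sample size, the noiseless error at any signal is its distance to the exactly recoverable signals.

The main step is a statement about the sequence model. Define the normalized variance, risk and degrees of freedom of (1.1) by

$$V=\frac{\mathbb E\|\tilde\beta-\mathbb E\tilde\beta\|^2}{t^2},\qquad R=\frac{\mathbb E\|\tilde\beta-\beta^*\|^2}{t^2},\qquad D=\frac{\mathbb E\langle g,\tilde\beta\rangle}{t}.$$

We have $V\le R\le D$, the second inequality by the optimality condition for the projection.

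**Theorem 2.4** (Small Variance Forces a Small Tangent Cone). Let $K$ have $N$ generators, and let $\beta^*\in K$ and $t>0$. There is a $C(1+V)$-sparse $v\in K$ with

$$\|v-\beta^*\|^2/t^2+\delta_v\le C\psi(1+V).$$

Consequently,

$$V\le R\le\Omega_t/t^2\le C(1+V)\log\Big(e+\frac N{1+V}\Big).$$

Next we compare least squares with all other estimators. Let

$$\mathcal M(r)=\inf_{\hat b}\ \sup_{b\in K,\ \|b-\beta^*\|\le r}\mathbb E_b\|\hat b-b\|^2.$$

Here $\hat b$ may depend on $\beta^*$ and $r$. The data may come either from the sequence model at level $t$, or from the regression model with $\varepsilon\sim\mathcal N(0,nt^2I)$.

**Theorem 2.5** (Optimality at Every Signal). Under the assumptions of Theorem 2.4,

$$t^2R\le C\sqrt{\log(eN)}\ \mathcal M(t\sqrt R).$$

In the regression model with this Gaussian noise, if $n\ge C(1+D)$, then with probability at least $.9$,

$$\mathcal E\le Ct^2(1+D)\le C\sqrt{\log(eN)}\,\big(\mathcal M(t\sqrt D)+t^2\big).$$

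In particular, the worst-case risk of (1.1) over $K$ is at most $C\sqrt{\log(eN)}$ times the minimax risk.

### 2.1 What if there is a Covariance, or a Penalty?

If the rows of $X$ are $\mathcal N(0,\Sigma)$, apply the results to $\Sigma^{1/2}K$. For a fixed design $X$ and Gaussian noise, apply the sequence model results to $XK$. Both sets have $N$ generators, so no condition number or restricted eigenvalue appears.

The converse also holds for penalized estimators.

**Corollary 2.6** (Two-Sided Bound for the LASSO). Fix any $X\in\mathbb R^{n\times p}$, $\beta^*\in\mathbb R^p$ and $\lambda,\sigma>0$, and let $Y=X\beta^*+\sigma g$. Let $\hat\beta$ minimize $\frac12\|Y-X\beta\|^2+\sigma\lambda\|\beta\|_1$, and put $\mathcal R=\mathbb E\|X(\hat\beta-\beta^*)\|^2$. Define

$$\Delta_v=\mathbb E\operatorname{dist}^2\big(g,\{\xi:X^\top\xi\in\lambda\,\partial\|v\|_1\}\big),$$

with $\Delta_v=\infty$ if the set is empty. Then

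$$\mathcal R\le\inf_v\big\{\|X(v-\beta^*)\|^2+\sigma^2\Delta_v\big\}\le C(\mathcal R+\sigma^2)\log(ep).$$

## 3 EXAMPLES

In statements about regression, $t=\sigma/\sqrt n$.

### 3.1 Lipschitz Regression

Let $K=\{\beta:|\beta_{i+1}-\beta_i|\le L/p\text{ for all }i\}$, where $L>0$. Call an interval of $[p]$ *rough* if the restriction of $\beta^*$ to it has Euclidean distance at least $t$ from every line of slope $\pm L/p$. Let $k$ be the largest number of disjoint rough intervals.

**Theorem 3.1** (Lipschitz Rate at Every Signal). For all $\beta^*\in K$ and $t>0$,

$$c(1+k)\le R\le\Omega_t/t^2\le C(1+k)\log\Big(e+\frac p{1+k}\Big).$$

If the right side is at most $cn$, then with probability at least $.9$ the two outer bounds also hold for $1+\mathcal E/t^2$, up to constants.

Thus approximation by zigzags gives the correct rate at each Lipschitz signal, up to one logarithm.

### 3.2 Monotone Regression

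Let $K$ be the cone of nondecreasing sequences. Let $\alpha_k$ be the distance from $\beta^*$ to the members of $K$ with at most $k$ constant pieces, and put

$$\mathcal A_t=\min_{k\in[p]}\{\alpha_k^2+t^2k\log(ep/k)\}.$$

**Corollary 3.2** (Monotone Rate at Every Signal). For all $\beta^*\in K$ and $t>0$,

$$c\,\mathcal A_t/\log(ep)\le t^2R\le C\mathcal A_t.$$

If $\mathcal A_t\le c\sigma^2$, the same bounds hold for $\mathcal E+t^2$ with probability at least $.9$.

*Proof.* A point with $k$ pieces has $\delta_v\le Ck\log(ep/k)$ [Bellec, 2018a]. So $\Omega_t\le C\mathcal A_t$, which gives the upper bounds.

The cone is generated by the origin, the two constant rays and the step functions. The point in Theorem 2.4 therefore has at most $C(1+R)$ pieces, and $\mathcal A_t\le Ct^2\psi(1+R)$. Also $R\ge1$, because $K$ is invariant under adding constants. This proves the lower bound on $R$, and Lemma A.5 transfers it to regression. ∎

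For $\beta_i^*=i/p$ and $k\le p/2$, the distance $\alpha_k$ has order $\sqrt p/k$. Without noise, some solution is $(n+1)$-sparse, as in Lemma A.6. Together with Theorem 2.3, this shows that $\sqrt{\mathcal E}$ has order $\sqrt p/n$ up to logarithms when $C\log(ep)\le n\le cp$. Exact recovery fails, as Neykov conjectured, and the error is the cube of the noisy rate $p^{1/6}n^{-1/3}$.

### 3.3 Convex Regression

**Corollary 3.3** (Convex Rate at Every Signal). Corollary 3.2 holds for the cone of convex functions evaluated at any $p$ distinct real points, with affine pieces in place of constant pieces.

*Proof.* The generators are the origin, four affine rays and the hinge functions. The bound $\delta_v\le Ck\log(ep/k)$ holds for every design [Bellec, 2018a], so the previous proof applies. ∎

## 4 OPTIMALITY OF THE LOGARITHMIC FACTORS

In the sequence model examples below, $t=1$.

**The factor $\log N$.** For $m\ge2$, let $C_\eta\subset\mathbb R^{m+1}$ be the cone generated by $(1,\eta e_i)$, $i\in[m]$. Put $b=\sqrt{\log m}\,(1,\eta e_1)$, $K=C_\eta^k$ and $\beta^*=(b,\dots,b)$, so that $N=km+1$. As $\eta\to0$ each factor tends to a half-line, so $R\le2k$ for small $\eta$.

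At any nonzero point of $C_\eta$, the tangent cone contains the vectors $(0,e_i-e_j)$, $i\in[m]$, for some $j$. Its statistical dimension is therefore at least $c\log m$. The origin is at squared distance at least $\log m$ from $b$. Summing over the factors gives $\Omega_1\ge ck\log m$, which matches Theorem 2.4. Letting $n\to\infty$ gives the same conclusion for Theorem 2.3.

Now take $\sigma=0$ and $n=k$. As $\eta\to0$ we have $\mathcal E\to0$ almost surely, since $X$ is injective on the span of the limiting half-lines. Yet every $v$ with $\|v-\beta^*\|^2<\log m$ has $\delta_v\ge cn\log m$. So the logarithm in the sample size is also necessary.

**The factor $\sqrt{\log N}$.** We use a variant of the counterexample of Chatterjee [2014]. Let $b^2=\sqrt d/2$ and

$$K=\{(s,z)\in\mathbb R\times\mathbb R^d:\ 0\le s\le b,\ \|z\|_\infty\le s/(b\sqrt d)\},$$

so that $N=2^d+1$. Since $\|z\|\le1$, keeping the first observation and estimating $z$ by zero has risk at most $2$.

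At $\beta^*=0$, least squares maximizes $sg_0+\langle g,z\rangle-(s^2+\|z\|^2)/2$. As $d\to\infty$, the maximum over $s=b$ is $(\sqrt{2/\pi}-\frac14+o_P(1))\sqrt d$. The maximum over $s\le b/2$ is at most $(\frac12\sqrt{2/\pi}+o_P(1))\sqrt d$, which is smaller. Hence $R\ge cb^2\ge c\sqrt{\log N}$ for large $d$.

**Facets cannot replace generators.** The cube $[-p^{-1/2},p^{-1/2}]^p$ has $2p$ facets. At its center $R\le1$, while $\delta_v\ge p/2$ for every $v$.

## 5 DISCUSSION

For constraints with polynomially many generators, adaptive and non-adaptive rates have a single source: proximity to a sparse point with a small tangent cone. Up to logarithms, the same quantity describes the variance of least squares, its risk, and the local minimax risk.

The general theorems lose their force when $\log N$ is large, as in multivariate isotonic regression. Theorem 3.1 shows that the converse can survive in such cases, while the cube shows that it can fail. We do not know a criterion that separates the two behaviors.

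## A PROOFS

### A.1 Gaussian Tools

A 1-Lipschitz function of $g$ has variance at most $1$, and each of its tails about the mean is at most $e^{-x^2/2}$. For a closed convex cone $T$ with polar $T^\circ$,

$$\|\Pi_Tg\|=\operatorname{dist}(g,T^\circ)=\max_{u\in T,\ \|u\|\le1}\langle g,u\rangle.$$

We use the *Gaussian min-max theorem* [Gordon, 1988, Thrampoulidis et al., 2015]. Let $U,U'$ be compact, let $\chi$ be continuous, and let $G,g,\gamma$ have independent standard normal entries. Set

$$\Phi=\min_{u\in U}\max_{\mu\in U'}\{\mu^\top Gu+\chi(u,\mu)\},$$
$$\phi=\min_{u\in U}\max_{\mu\in U'}\{\|u\|\gamma^\top\mu+\|\mu\|g^\top u+\chi(u,\mu)\}.$$

Then $\mathbb P(\Phi<x)\le2\mathbb P(\phi\le x)$. If the sets are convex and $\chi$ is convex-concave, then also $\mathbb P(\Phi>x)\le2\mathbb P(\phi\ge x)$.

A standard consequence is *Gordon's escape bound*. If $S$ is a set of unit vectors and $n\ge C(1+w(S)^2)$, then $\inf_{u\in S}\|Xu\|\ge\sqrt n/2$ with probability at least $.995$.

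**Lemma A.1.** Let $f_S$, $S\subset[N]$, be 1-Lipschitz functions. There is a random variable $\zeta\ge0$ with $\mathbb P(\zeta>x)\le3e^{-x^2/2}$ such that, for all $S$,

$$|f_S(g)-\mathbb Ef_S|\le3\sqrt{\psi(|S|)}+\zeta.$$

*Proof.* Take the smallest such $\zeta$. A union bound gives $\mathbb P(\zeta>x)\le\sum_{k\ge0}2e^{2\psi(k)-9\psi(k)/2-x^2/2}\le3e^{-x^2/2}$. ∎

### A.2 Proof of Theorem 2.4 and Corollary 2.6

The proof has three parts. A small variance forces the selected generators, weighted by their coefficients, to have small effective rank. This lets us round the estimate to a much sparser point on the same face. That point inherits the estimate's dual certificate, and a union bound shows that its tangent cone is small.

For a matrix $B$ with singular values $s_j$, define the effective rank $d(B)=\sum_js_j^2/(1+s_j^2)$.

**Lemma A.2** (Variance on a Face). Let $A\in\mathbb R^{p\times m}$ have rank $m$, and let $\mu\in\mathbb R^p$. Let $x$ have density proportional to $e^{-U(x)}$ on $(0,\infty)^m$, where $U(x)=\|Ax-\mu\|^2/2$. Then

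$$\mathbb E\,d(A\operatorname{diag}(x))\le4\,\mathbb E\|Ax-\mathbb EAx\|^2.$$

*Proof.* Consider smooth vector fields $F$ whose derivatives grow polynomially and whose $i$th component vanishes on $\{x_i=0\}$. Put $\mathcal LF=\langle\nabla U,F\rangle-\operatorname{div}F$. Integration by parts has no boundary terms, so

$$\mathbb E[\varphi\,\mathcal LF]=\mathbb E\langle\nabla\varphi,F\rangle\tag{A.1}$$

for smooth $\varphi$ with the same growth.

Let $F'$ be the Jacobian of $F$. Direct differentiation gives

$$\langle\nabla\mathcal LF,F\rangle=\|AF\|^2+\operatorname{tr}(F'F')+\mathcal L(F'F).$$

The $i$th component of $F'F$ also vanishes on $\{x_i=0\}$. Applying (A.1) to $(\mathcal LF,F)$ and to $(1,F'F)$ yields

$$\mathbb E(\mathcal LF)^2=\mathbb E\big[\|AF\|^2+\operatorname{tr}(F'F')\big].\tag{A.2}$$

Set $\Xi=\operatorname{diag}(x)$, $B=A\Xi$ and $Q=(I+B^\top B)^{-1}$, so that $d(B)=\operatorname{tr}(I-Q)$. For $j\in[p]$, put

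$$u_j=QB^\top e_j,\qquad F_j=\Xi u_j=(\Xi^{-2}+A^\top A)^{-1}A^\top e_j.$$

The first expression shows that $F_j$ is an admissible field, because $Q$ is rational in $x$ with denominator at least $1$. Differentiating the second gives $F_j'=2\,\Xi Q\operatorname{diag}(u_j)\,\Xi^{-1}$. Since $0\preceq Q\preceq I$, we have $\operatorname{tr}(F_j'F_j')\le4\|u_j\|^2$.

Moreover, $\sum_j\|AF_j\|^2=\operatorname{tr}[(I-Q)^2]$ and $\sum_j\|u_j\|^2=\operatorname{tr}[Q(I-Q)]$. So (A.2) gives

$$\sum_j\mathbb E(\mathcal LF_j)^2\le4\,\mathbb Ed(B).$$

Finally, apply (A.1) with $\varphi_j=(Ax-\mathbb EAx)_j$. This gives

$$\sum_j\mathbb E[\varphi_j\,\mathcal LF_j]=\mathbb E\operatorname{tr}(BQB^\top)=\mathbb Ed(B).$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A.3** (Rounding). For every $B\in\mathbb R^{p\times m}$ there is $u\ge0$ with at most $6d(B)+3$ nonzero entries and $\|B(u-\mathbf 1)\|^2\le2m$.

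*Proof.* Put $k=2d(B)+1$. If $m\le k$, take $u=\mathbf 1$. Otherwise let $b=m/k>1$.

Split the singular value decomposition as $B=B_1+B_0$, where $B_1$ carries the singular values above $1$. Then $\operatorname{rank}B_1\le k-1$ and $\|B_0\|_F^2\le k$. Let $\rho_i$ be the column norms of $B_0$. Minimize

$$\Psi(u)=\|B_0(u-\mathbf 1)\|^2+2\sum_i\rho_i^2u_i(b-u_i)$$

over $u\in[0,b]^m$, subject to $B_1u=B_1\mathbf 1$ and $\sum_iu_i=m$. Among the minimizers, choose one for which $J=\{i:0<u_i<b\}$ is smallest.

The Gram matrix of $|J|$ unit vectors has trace $|J|$, so at most $|J|/2$ of its eigenvalues exceed $2$. Hence the quadratic form $\|B_0z\|^2-2\sum_i\rho_i^2z_i^2$ is nonpositive on a subspace of $\mathbb R^J$ of dimension at least $|J|/2$.

Suppose $|J|>2k$. Then this subspace contains a nonzero direction that preserves the equality constraints. Along that direction $\Psi$ is concave, so an endpoint of the feasible segment is a minimizer with smaller $J$. This is a contradiction.

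Thus $|J|\le2k$. At most $m/b=k$ further coordinates equal $b$, so the support has size at most $3k$. Finally,

$$\|B(u-\mathbf 1)\|^2\le\Psi(u)\le\Psi(\mathbf 1)\le2bk=2m.\qquad∎$$

We now treat cones and penalties together. Fix $A\in\mathbb R^{p\times N}$, $\lambda\in[0,\infty)^N$ and $\theta\in\mathbb R^p$. Put

$$f(z)=\inf\{\lambda^\top x:x\ge0,\ Ax=z\},\qquad\tilde z=\operatorname*{argmin}_z\big\{\tfrac12\|\theta+g-z\|^2+f(z)\big\}.$$

Define $V,R,D$ as before, with $(\tilde z,\theta,1)$ in place of $(\tilde\beta,\beta^*,t)$. Let $\Delta(v)=\mathbb E\operatorname{dist}^2(g,\partial f(v))$.

**Proposition A.4.** For every $v$ we have $R\le\|v-\theta\|^2+\Delta(v)$. Conversely, $D\le C\psi(1+V)$, and there is $x\ge0$ with at most $C(1+V)$ nonzero entries such that $v=Ax$ satisfies $f(v)=\lambda^\top x$ and

$$\|v-\theta\|^2+\Delta(v)\le C\big(R+\psi(1+V)\big).$$

*Proof.* The first claim is the known direction. For $\xi\in\partial f(v)$, monotonicity of $\partial f$ gives $\langle\theta+g-\tilde z-\xi,\tilde z-v\rangle\ge0$. Therefore

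$$\|\tilde z-\theta\|^2-\|v-\theta\|^2\le2\langle g-\xi,\tilde z-v\rangle-\|\tilde z-v\|^2\le\|g-\xi\|^2.$$

Minimize over $\xi$ and take expectations.

*Step 1: the law given the selected generators.* For $S\subset[N]$, let

$$W_S=\{\xi:A^\top\xi\le\lambda,\ A_S^\top\xi=\lambda_S\}.$$

By linear programming duality, a vector $x\ge0$ with support $S$ satisfies $f(Ax)=\lambda^\top x$ if and only if $W_S\ne\emptyset$. In that case $\partial f(Ax)=W_S$.

For $z$ with $f(z)<\infty$, let $x(z)$ minimize $(\lambda^\top x,x_1,\dots,x_N)$ lexicographically over $\{x\ge0:Ax=z\}$. This minimizer is a vertex, so the columns in its support $S(z)$ are independent. Whether a feasible $x$ is the minimizer depends only on its feasible directions, and hence only on its support. So for each $S$ that occurs,

$$\{z:S(z)=S\}=C_S:=\{A_Sx:x>0\}.$$

Let $P_S$ project onto the span of $A_S$. All elements of $W_S$ have the same image $\xi_S$ under $P_S$. Write $y=\theta+g$ and $\hat S=S(\tilde z)$. The event $\hat S=S$ is the event $y\in C_S+W_S$, that is,

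$$P_Sy-\xi_S\in C_S\quad\text{and}\quad(I-P_S)y\in(I-P_S)W_S.$$

On this event $\tilde z=P_Sy-\xi_S$. The two conditions are independent. Hence, given $\hat S=S$, the coefficients $x_S(\tilde z)$ have a density of the form in Lemma A.2.

Put $B=A_{\hat S}\operatorname{diag}(x_{\hat S}(\tilde z))$. The lemma and the law of total variance give $\mathbb Ed(B)\le4V$. Also, the Lipschitz map $y\mapsto\tilde z$ has Jacobian $P_{\hat S}$ almost everywhere, so Stein's identity gives $\mathbb E|\hat S|=D$.

*Step 2: degrees of freedom.* Let $P_S'$ project onto the span of $A_S$ and $\mathbb E\tilde z$. Apply Lemma A.1 to $f_S(g)=\|P_S'g\|$. By concavity of $\psi$, we get $\mathbb E\|P'_{\hat S}g\|^2\le C\psi(1+D)$. Hence

$$D^2=\big(\mathbb E\langle P'_{\hat S}g,\tilde z-\mathbb E\tilde z\rangle\big)^2\le CV\psi(1+D).$$

If $D>1+V$, this implies $D\le CV\log(e+N/(1+V))$. In either case, $D\le C\psi(1+V)$.

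*Step 3: the point $v$.* Apply Lemma A.1 to $f_S(g)=\operatorname{dist}(g,W_S)$, taking $f_S=0$ if $W_S$ is empty. By Markov's inequality, there is an outcome of $g$ for which

$$\|\tilde z-\theta\|^2\le5R,\qquad|\hat S|\le5D,\qquad d(B)\le20V,\qquad\zeta\le3.$$

Fix this outcome, and let $v=Bu$ with $u$ from Lemma A.3. Then $v=Ax$ for some $x\ge0$ with support $S'\subset\hat S$, where $|S'|\le120V+3$. Moreover,

$$\|v-\theta\|^2\le2\|\tilde z-\theta\|^2+4|\hat S|\le10R+20D.$$

Since $S'\subset\hat S$, we have $W_{S'}\supset W_{\hat S}\ni\theta+g-\tilde z$. Thus $f(v)=\lambda^\top x$, $\partial f(v)=W_{S'}$ and $f_{S'}(g)\le\|\tilde z-\theta\|$. Lemma A.1 now gives

$$\Delta(v)\le1+(\mathbb Ef_{S'})^2\le1+\Big(\sqrt{5R}+3\sqrt{\psi(120V+3)}+3\Big)^2.$$

Together with Step 2, this proves the proposition. ∎

*Proof of Corollary 2.6.* Rescale to $\sigma=1$. Apply the proposition with $A=[X,-X]$, all costs equal to $\lambda$, and $\theta=X\beta^*$. The nonempty sets $W_S$ are exactly the nonempty sets in the definition of $\Delta_v$. ∎

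*Proof of Theorem 2.4.* Translate and rescale so that $\beta^*=0$ and $t=1$. The first paragraph of the preceding proof, applied to the indicator of $K$, gives $R\le\Omega_1$.

For $H>0$, let $K^H\subset\mathbb R^{p+1}$ be the cone generated by $(a_i,H)$ for $i\in I$ and $(a_i,0)$ for $i\notin I$. Let $\theta_H=(0,H)\in K^H$. For $s>-H$,

$$(z,s)\in K^H-\theta_H\iff z\in(1+s/H)K.$$

As $H\to\infty$, the limits of points of $K^H-\theta_H$ are therefore exactly the points of $K\times\mathbb R$. So the projection of $(g,g_0)$ onto $K^H-\theta_H$ converges to $(\Pi_Kg,g_0)$. Its norm is at most $\|(g,g_0)\|$, so its variance converges to $V+1$.

Apply Proposition A.4 to $K^H$ and $\theta_H$ with $\lambda=0$. In this case $R\le D$, and $\Delta$ is the statistical dimension of the tangent cone. For all large $H$, we obtain a $C(1+V)$-sparse point $(z,H+s)\in K^H$ whose tangent cone $T$ satisfies

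$$\|z\|^2+s^2+\mathbb E\|\Pi_T(g,g_0)\|^2\le C\psi(1+V).$$

For large $H$ we have $1+s/H\ge1/2$. Then $v=z/(1+s/H)$ belongs to $K$, is equally sparse, and satisfies $\|v\|\le2\|z\|$. Finally, $\mathcal T_{K,v}\times\{0\}\subset T$, which bounds $\delta_v$. ∎

### A.3 Proof of Theorem 2.3

In this subsection and the next, translate so that $\beta^*=0$, and write $K_r=\{u\in K:\|u\|\le r\}$.

**Lemma A.5** (From Sequences to Regression). Let $K$ be any polyhedron and let $t=\sigma/\sqrt n>0$. With probability at least $.97$,

$$t^2(1+R)\le C(\mathcal E+t^2).$$

*Proof.* We may assume that $R$ exceeds a large constant. Put

$$r=t\sqrt R/8,\qquad\omega=w(K_r),\qquad b=\max\{\|\varepsilon\|,\omega+5r\},\qquad x=b-\omega-5r\ge0.$$

If $b=\|\varepsilon\|$, let $(G,y)=(X,\varepsilon)$. Otherwise, form $G$ by appending an independent Gaussian row to $X$, and form $y$ by appending an entry to $\varepsilon$ so that $\|y\|=b$. Let $\Phi(s)=\min_{u\in K_s}\|y-Gu\|$.

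We have $\|y-Gu\|\ge b-\langle G^\top y/b,u\rangle$. By concentration, $\Phi(r)\ge b-\omega-4r=x+r$ with probability at least $1-e^{-8}$.

To bound $\Phi(16r)$ from above, write the norm as a maximum over the unit ball. The auxiliary problem in the min-max theorem has the law of

$$\phi=\min_{u\in K_{16r}}\Big(\big\|y+\|u\|\gamma\big\|-\langle g,u\rangle\Big)_+.$$

Let $h=\Pi_K(tg)$, so that $\mathbb E\|h\|^2=64r^2$. With probability at least $.99$,

$$4r\le\|h\|\le16r,\qquad\sup_{u\in K_r}\langle g,u\rangle\ge\omega-Cr,\qquad\big\|y+\|h\|\gamma\big\|\le\sqrt{b^2+n\|h\|^2}+Cr.$$

The first two bounds follow from concentration. For the third, split $\gamma$ into its components along $y$ and orthogonal to $y$.

Since $b\ge\|\varepsilon\|=nt$, the square root is at most $b+\|h\|^2/(2t)$. For $u\in K_r$, the projection inequality gives $t\langle g,h-u\rangle\ge\|h\|(\|h\|-r)$. Therefore

$$\big\|y+\|h\|\gamma\big\|-\langle g,h\rangle\le b-\omega+Cr-\frac{\|h\|(\|h\|/2-r)}t\le b-\omega+Cr-\frac{r\sqrt R}2\le x.$$

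Apply the min-max theorem at levels decreasing to $x$. It gives $\Phi(16r)\le x$ with probability at least $.98$.

Suppose that $\Phi(16r)\le x<\Phi(r)$. If $b=\|\varepsilon\|$, no solution of (1.2) lies in $K_r$. Otherwise $x=0$, so some $u\in K\setminus K_r$ satisfies $Gu=y$. Then $Xu=\varepsilon$, and $u$ solves (1.2). In both cases $\mathcal E\ge r^2=t^2R/64$. ∎

**Lemma A.6** (A Solution with a Small Tangent Cone). Let $K$ have $N$ generators. With probability at least $.99$, either $\mathcal E=\infty$ or some $(n+1)$-sparse solution $v$ of (1.2) has $\delta_v\le C\psi(n)$.

*Proof.* The solution set has the form $\{u\in K:Xu=\hat y\}$. Suppose it is bounded. Form $G$ by appending an independent Gaussian row $g'$ to $X$. Let $v$ be a vertex of the solution set that maximizes $\langle g',\cdot\rangle$.

The smallest face of $K$ containing $v$ has dimension at most $n$. Otherwise it would contain a segment around $v$ in a direction of $\ker X$. So $v$ has a representation whose support $S$ has size at most $n+1$. Its tangent cone depends only on $S$:

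$$T_S=\Big\{\sum_ix_ia_i:\ x_i\ge0\text{ for }i\notin S,\ \sum_{i\in I}x_i=0\Big\}.$$

Every element of $T_S$ is a feasible direction at $v$. By the choice of $v$, the cone $GT_S$ does not contain $e_{n+1}$. Separation gives

$$\min_{\|\mu\|=1}\ \max_{u\in T_S,\ \|u\|\le1}\mu^\top Gu=0.\tag{A.3}$$

For a fixed $S$, the auxiliary value of this problem is at least $\|\Pi_{T_S}g\|-\|\gamma\|$, where $\gamma\in\mathbb R^{n+1}$. If $\mathbb E\|\Pi_{T_S}g\|\ge\sqrt{n+1}+x$, the min-max theorem and concentration show that (A.3) has probability at most $2e^{-x^2/4}$.

Take $x^2=8\psi(n+1)+24$ and sum over all $S$ with $|S|\le n+1$. With probability at least $.99$, we get $\delta_v\le1+(\sqrt{n+1}+x)^2\le C\psi(n)$. ∎

*Proof of Theorem 2.3.* For the lower bound, assume $\mathcal E<\infty$. Lemma A.6 gives

$$\Omega_t(C\psi(n))\le\mathcal E+Ct^2\psi(n).\tag{A.4}$$

This settles the case $\sigma=0$.

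Let $\sigma>0$. If $R\le n$, the point in Theorem 2.4 has $\delta_v\le C\psi(n)$, so $\Omega_t(C\psi(n))\le Ct^2\psi(1+R)$. If $R>n$, use (A.4). In both cases,

$$\Omega_t(C\psi(n))\le\mathcal E+Ct^2(1+R)\log(eN).$$

Lemma A.5 completes the lower bound.

For completeness we include the upper bound. Since $K$ is not a point, $\delta_v\ge1/2$ for all $v$. So $\Omega_t(cn)\ge t^2/2$, and $n$ is large whenever $\Omega_t(cn)$ is finite. Let $v$ attain $\Omega_t(cn)$, and put $T=\mathcal T_{K,v}$. By the escape bound and Markov's inequality, with probability at least $.99$,

$$\|Xu\|\ge\tfrac12\sqrt n\|u\|\ \text{ for all }u\in T,\qquad\|Xv\|\le C\sqrt n\|v\|,\qquad\|\Pi_TX^\top\varepsilon\|\le Cnt\sqrt{\delta_v}.$$

For any solution, $u=\hat\beta-v$ belongs to $T$ and satisfies $\|Xu\|^2\le\langle\varepsilon-Xv,Xu\rangle$. Hence $\|u\|\le C(\|v\|+t\sqrt{\delta_v})$. ∎

### A.4 Proof of Theorem 2.5

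The following lemma shows that a packing bound at one scale lets low-dimensional faces nearly maximize every linear functional.

**Lemma A.7** (Local Carathéodory Theorem). Let $K\ni0$ be a polyhedron. Suppose that every $r/4$-separated subset of $K_r$ has at most $P$ points. Let $g$ be any vector with $s:=\max_{u\in K_r}\langle g,u\rangle>0$. Then some $x\in K_r$ with $\langle g,x\rangle\ge s/4$ lies in a face of $K$ of dimension at most $\log_2P+4$.

*Proof.* Let $\mathcal N$ be a maximal $r/4$-separated subset of $K\cap\{\|x\|=r\}$. If this intersection is empty, let $\mathcal N$ consist of any one point of the sphere. Put $j=\log_2(4P)$ and

$$\varphi(x)=\sum_{a\in\mathcal N}\Big(\frac r{4\|x-a\|}\Big)^j.$$

Then $\varphi\ge1$ on $K\cap\{\|x\|=r\}$, and $\varphi\le P2^{-j}=1/4$ on $K_{r/2}$.

Let $x$ maximize the upper semicontinuous function $\langle g,\cdot\rangle-s\varphi$ over $K_r$. This function is at most $0$ on the sphere, and at least $s/2-s/4$ somewhere in $K_{r/2}$. Hence $\|x\|<r$ and $\langle g,x\rangle\ge s/4$.

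Let $F$ be the face of $K$ whose relative interior contains $x$. Since $x$ is a local maximum along $F$, the Laplacian of $\varphi$ along $F$ is nonnegative at $x$. But the Laplacian of $\|x-a\|^{-j}$ along $F$ is at most

$$j(j+2-\dim F)\|x-a\|^{-j-2}.$$

Therefore $\dim F\le j+2$. ∎

*Proof of Theorem 2.5.* Rescale so that $t=1$. In both models, the Kullback–Leibler divergence between parameters $b$ and $b'$ is $\|b-b'\|^2/2$. Fix $r\in[\sqrt R,\sqrt D]$, and put

$$\eta^2=8(1+\mathcal M(r)),\qquad k=17\eta^2.$$

We claim that

$$r^2\le C\sqrt{k\psi(k)}\le C(1+\mathcal M(r))\sqrt{\log(eN)}.\tag{A.5}$$

This is clear if $r<16\eta$, so assume $r\ge16\eta$.

*Step 1: covering numbers.* Suppose $K_r$ contains $P\ge2$ points that are $\eta$-separated and have diameter at most $4\eta$. Fano's inequality gives

$$\frac{\eta^2}8\ge\mathcal M(r)\ge\frac{\eta^2}4\Big(1-\frac{8\eta^2+\log2}{\log P}\Big),$$

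so $\log P\le k$. Shrinking toward the origin extends this bound to $s$-separated sets of diameter at most $4s$, for every $s\ge\eta$. Thus the part of $K_r$ in any ball of radius $2s$ is covered by $e^k$ balls of radius $s$. Iterating, the covering numbers satisfy

$$\log\operatorname{Cov}(K_r,s)\le k\lceil\log_2(r/s)\rceil,\qquad\eta\le s\le r.\tag{A.6}$$

*Step 2: Gaussian width.* By (A.6) with $s=r/16$, Lemma A.7 applies with $P=e^{4k}$. Let $Z$ consist of the origin and the $Ck$-sparse points of $K_r$. The lemma gives $w(K_r)\le4w(Z)$.

The set $Z$ lies in a union of $e^{C\psi(k)}$ subspaces of dimension at most $Ck$. So for all $s\le r$,

$$\log\operatorname{Cov}(Z,s)\le C\psi(k)+Ck\log(3r/s).$$

In Dudley's bound $w(Z)\le C\int_0^r\sqrt{\log\operatorname{Cov}(Z,s)}\,ds$, use this estimate for $s<\eta$ and (A.6) for $s\ge\eta$. We obtain

$$w(K_r)\le C\big(r\sqrt k+\eta\sqrt{\psi(k)}\big).$$

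*Step 3: proof of (A.5).* With $h=\Pi_Kg$, convexity gives

$$\langle g,h\rangle\le\max\{1,\|h\|/r\}\sup_{u\in K_r}\langle g,u\rangle.$$

The supremum has variance at most $r^2$, and $R\le r^2$. By Cauchy–Schwarz,

$$r^2\le D\le\sqrt2\,(w(K_r)+r)\le C\big(r\sqrt k+\sqrt{k\psi(k)}\big).$$

This implies (A.5).

*Step 4: the two conclusions.* Take $r=\sqrt R$. The set $K_r$ contains a segment of length $\sqrt R$, so Le Cam's two-point bound gives $\mathcal M(\sqrt R)\ge c\min\{R,1\}$. Together with (A.5), this proves the first assertion.

Taking $r=\sqrt D$ proves the last inequality of the theorem. It remains to show $\mathcal E\le C(1+D)$, which follows as in Theorem 2.5 of Neykov [2019].

For $u\in K$ we have $\langle g,u\rangle\le\|u\|^2/2+\langle g,h\rangle$. Also, $w(K_x)/x$ is nonincreasing in $x$. Hence $w(K_x)\le\frac32x\sqrt{1+D}$ for $x=C_1\sqrt{1+D}$ and any $C_1\ge1$.

Since $n\ge C(1+D)$, the escape bound and Markov's inequality apply. With probability at least $.9$, all $u\in K$ with $\|u\|=x$ satisfy

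$$\|Xu\|^2\ge nx^2/4,\qquad\langle\varepsilon,Xu\rangle\le Cnx\sqrt{1+D}.$$

For large $C_1$, each such $u$ has a larger residual than the origin. By convexity, every solution has norm less than $x$. ∎

### A.5 Proof of Theorem 3.1

Rescale so that $t=1$, and let $a$ be the rescaled bound on the increments.

*Upper bound.* Scan $[p]$ from the left, closing an interval as soon as it becomes rough. Then split off the last point of each closed interval. This partitions $[p]$ into at most $2k+1$ intervals that are not rough.

Consider one of them, $[l,r]$. By symmetry, assume that $\beta^*$ is within distance $1$ of a line of slope $a$ there. The sequence $\beta_i^*-ai$ is nonincreasing, so its value at a middle index $q$ is a median. A median is within one standard deviation of the mean. Hence the line $\beta_q^*+a(i-q)$ is within squared distance $2$ of $\beta^*$ on $[l,r]$. Define

$$v_i=\begin{cases}\max\{\beta_q^*+a(i-q),\ \beta_l^*-a(i-l)\},&l\le i\le q,\\ \min\{\beta_q^*+a(i-q),\ \beta_r^*+a(r-i)\},&q\le i\le r.\end{cases}$$

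This sequence is $a$-Lipschitz, agrees with $\beta^*$ at $l$ and $r$, and lies between $\beta^*$ and the line. Doing this on every interval gives $v\in K$ with $\|v-\beta^*\|^2\le4k+2$.

The indices split into at most $6k+3$ blocks on which $v$ has constant slope $\pm a$. As in Lemma 3.2 of Neykov [2019], every element of $\mathcal T_{K,v}$ is monotone on each block, in a direction fixed by the slope. The monotone cone in $\mathbb R^m$ has statistical dimension at most $\log(em)$ [Amelunxen et al., 2014]. Jensen's inequality now gives the bound on $\Omega_1$. Also $R\le\Omega_1$ by Theorem 2.4.

*Lower bound.* We have $R\ge1$, because $K$ is invariant under adding constants. An interval containing a rough interval is rough, so there are $\lfloor k/100\rfloor$ disjoint rough intervals of length at least $100$. Let $W$ be one of them, relabeled as $[m]$, and put $h=\tilde\beta-\beta^*$. It suffices to prove $\mathbb E\|h_W\|^2\ge c$.

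Let $E_\pm$ be the event that $\pm\sum_{i\in J}g_i>\sqrt m$ for every interval $J\subset W$ with $|J|\ge m/10$. By Kolmogorov's inequality, all interval sums lie in $[-4\sqrt m,4\sqrt m]$ with probability at least $3/4$. Shifting each coordinate of $W$ by $\pm60/\sqrt m$ maps this event into $E_\pm$. The shift has norm $60$, so $\mathbb P(E_\pm)\ge c$.

Fix a small constant $\eta<1$. Suppose that each of $E_+$ and $E_-$ contains an outcome with $\|h_W\|\le\eta$. Let $\theta^+$ and $\theta^-$ be the corresponding estimates.

For the first outcome, $\langle g-h,\mathbf 1_J\rangle>0$ for every interval $J$ as above. So $\mathbf 1_J$ is not a feasible direction at $\theta^+$. Let $j_+\le m$ be the largest index such that $\theta^+$ has slope $a$ on $[1,j_+]$. Taking $J=(j_+,j]$ shows that $\theta^+$ has slope $-a$ on $[j_++m/10,m]$. In the same way, for some $j_-$, the vector $\theta^-$ has slope $-a$ on $[1,j_-]$ and slope $a$ on $[j_-+m/10,m]$.

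There are two cases.

1. Suppose $\min(j_+,j_-)\ge m/10$ or $\max(j_+,j_-)\le.8m$. Then $\theta^+-\theta^-$ has constant slope $\pm2a$ on at least $m/10$ consecutive points. Its norm on $W$ is at most $2\eta$, so $am^{3/2}\le C\eta$. But on $W$, the vector $\beta^*$ is within $2am^{3/2}$ of a line of slope $a$.

2. Otherwise, say $j_-<m/10$ and $j_+>.8m$; the other order is symmetric. Then $\theta^+$ is a line of slope $a$ on $[1,.8m]$, and $\theta^-$ is a line of slope $a$ on $[.2m,m]$. These ranges share at least $m/2$ points, so the two lines differ by at most $2\eta\sqrt{2/m}$. Thus $\beta^*$ is within $5\eta$ of either line on $W$.

For small $\eta$, both cases contradict the roughness of $W$. Hence $\|h_W\|>\eta$ throughout at least one of the events $E_\pm$, and $\mathbb E\|h_W\|^2\ge c$.

The regression statement follows from Lemma A.5 and the upper bound in Theorem 2.3, neither of which depends on $N$. ∎
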